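\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Bar Charts Packing with Many Bars:\\ Tight Approximation Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Bar Charts Packing Problem, $n$ bar charts (BCs) must be placed in a unit-height strip of minimum length. When the number of bars $l$ is part of the input, the best guarantee we know of is the trivial ratio $O(l)$. We find the best possible exponents for polynomial algorithms, assuming $P\neq NP$. Suppose that each BC has at most $r$ peaks and that no bar is higher than a constant $H$, and put $k=\lceil 1/H\rceil$. For $H<1$ we give an algorithm with ratio $O(\min\{r^{1/(k-1)},\,l^{1/k}\})$ and prove that lowering either exponent is NP-hard. For $H=1$ the ratio $l^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even for BCs with two peaks and heights given in binary. In contrast, for BCs with one peak and arbitrary heights we give a polynomial algorithm with ratio $O(\log^9(nl))$.
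\end{abstract}

\section{Introduction}
Erzin, Melidi, Nazarenko and Plotnikov \cite{EMNP} posed the Bar Charts Packing Problem (BCPP) as a model for the development of an oil and gas field. A project yields known volumes in consecutive years, and these volumes form a bar chart (BC). One chooses the launch years so that the total yield never exceeds the capacity of the pipeline and the last project ends as early as possible. In scheduling terms, this is makespan minimization for non-preemptive jobs whose demand for one renewable resource varies over time. BCs with one bar give the Bin Packing Problem.

The case of two bars has been studied in detail. The paper \cite{EMNP} builds a packing of length at most $2\,OPT+1$. If every BC has a bar higher than $1/2$, the estimate was lowered to the ratio $3/2$ \cite{EMNP2}, then to $16/11$ \cite{ES}, and then to $4/3\,OPT+2/3$ \cite{EKMN}. Exact methods were developed in \cite{BD}. A real project, however, lasts for many years. For BCs with up to $l$ bars, the only estimate in \cite{EMNP} is $O(l)$, obtained by enclosing each BC in a rectangle. The authors point to the lack of guarantees for scheduling problems of this kind and name BCs with many bars as a direction for further work. We know of no later publication that improves this estimate.

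If all BCs in a bin must start together, one gets vector packing. Chekuri and Khanna \cite{CK} derived the hardness of that problem, and of packing integer programs, from coloring and independent set. For such programs the ratio is known to depend on the largest item relative to the capacity \cite{BKNS,CK}, and items that almost fill the capacity make the problem much harder \cite{CQT}. These results do not carry over directly, since in BCPP every chart can be shifted. Shifts do appear in the packing of integer sets \cite{ADGP} and in sparse matrix compression. For the latter, Jug\'e et al.\ \cite{JKL} proved that the length cannot be approximated within $2-\varepsilon$, and the largest shift within a polynomial factor. Jobs with special monotone shapes occur in mixed-criticality scheduling \cite{DHK,NSH}, where the constraints are pairwise and demands do not add up.

In this article, we show how the approximability of BCPP depends on the number of bars $l$, the number of peaks $r$ of a BC, and a constant bound $H$ on the height of a bar. Table~\ref{tab} lists the results. All algorithms are deterministic and polynomial in the whole input, including $l$.

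\begin{table}
\centering
\setlength{\tabcolsep}{5pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
Case & Achievable ratio & NP-hard ratio & Theorems\\
\hline
$H<1$ & $O(\min\{r^{1/(k-1)},l^{1/k}\})$ & $r^{1/(k-1)-\varepsilon}+l^{1/k-\varepsilon}$ & \ref{t:up}, \ref{t:low}\\
$H=1$, $r\ge2$ & $O(l)$ \cite{EMNP} & $l^{1-\varepsilon}$ & \ref{t:one}\\
$H=1$, $r=1$ & $O(\log^9(nl))$ & $3/2-\varepsilon$ (bin packing) & \ref{t:uni}\\
\hline
\end{tabular}
\medskip
\caption{Approximability of BCPP. Here $k=\lceil 1/H\rceil$, and $\varepsilon>0$ is arbitrary.}\label{tab}
\end{table}

Thus the best exponent of $l$ is exactly $1/\lceil 1/H\rceil$ for every $H\in(0,1]$, unless $P=NP$. In particular, the rectangle estimate of \cite{EMNP} is essentially optimal for general BCs. The ratio is constant, however long the projects are, if $H<1$ and the number of peaks is bounded. Without a bound on the heights, the ratio jumps from polylogarithmic to almost linear between one peak and two. The one-peak case covers the usual production profile of growth, plateau and decline, as well as the non-increasing BCs considered in \cite{EMNP}.

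Several tools are borrowed. The first algorithm combines a pessimistic estimator \cite{Rag} with local search on a weighted potential, as in weighted congestion games \cite{FKS}. The reductions encode a graph in the manner of \cite{CK,CQT}; their new part is the gadgets that make shifts useless. The last algorithm uses recursive greedy search \cite{CEK,CP}. Its new part is a structure theorem that leaves only a constant number of choices at each step, which makes the search polynomial.

Section 2 contains the definitions. Section 3 presents the algorithm for $H<1$, and Section 4 the lower bounds. Section 5 is devoted to BCs with one peak. Section 6 lists the questions that we do not settle.

\section{Formulation of the problem}
There are $n$ BCs. BC $i$ is given as a list of rational heights $h_i(1),\ldots,h_i(l_i)\in(0,1]$. We put $h_i(c)=0$ for all other integers $c$, and $l=\max_i l_i$. The strip consists of cells indexed by integers.

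\begin{definition}
A \emph{packing} assigns an integer \emph{shift} $s_i$ to each BC, so that bar $c$ of BC $i$ lies in cell $s_i+c$. It is \emph{feasible} if $\sum_i h_i(z-s_i)\le1$ for every cell $z$. Its \emph{length} is the number of non-empty cells.
\end{definition}

\textbf{BCPP asks for a feasible packing of the least possible length $OPT$.}

\medskip
Empty cells can be cut out, so we may assume that a packing of length $L$ occupies the cells $1,\ldots,L$. The \emph{area} of BC $i$ is $W_i=\sum_c h_i(c)$. With $W=\sum_iW_i$ we have
\begin{equation}\label{e:lb}
\max\{l,W\}\le OPT\le nl .
\end{equation}

\begin{definition}
A sequence of bars is \emph{unimodal} if it is non-decreasing up to some bar, called its \emph{peak}, and non-increasing from that bar on. A BC has \emph{at most $r$ peaks} if it can be cut into at most $r$ unimodal parts.
\end{definition}

A cut into the fewest parts is found by repeatedly removing the longest unimodal prefix. We fix such a cut and one peak in each part. The \emph{mass} of a finitely supported function $f\ge0$ on $\mathbb Z$ is $\sum_c f(c)$.

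\section{Algorithm $B$ for bars of bounded height}
Fix $H<1$, and suppose that no bar is higher than $H$. Put $k=\lceil 1/H\rceil\ge2$ and $\gamma=1-(k-1)H>0$. Algorithm $B$ is based on the following balancing procedure.

\begin{lemma}\label{l:bal}
Let $f_1,\ldots,f_n\ge0$ be finitely supported functions on $\mathbb Z$ of total mass $F>0$, and let $p_1,\ldots,p_n$ be probability distributions on $\{1,\ldots,l\}$. Let $T\ge l$ be an integer and $\beta=T/F$. In time polynomial in $T$ and the input size, one can find $s_1,\ldots,s_n\in\{0,\ldots,T-1\}$ such that
\begin{equation}\label{e:bal}
p_j(c)\prod_{i\ne j}\bigl(1+\beta f_i(s_j+c-s_i)\bigr)\le330\qquad\text{for all }j,c.
\end{equation}
\end{lemma}
\begin{proof}
Let $F_j$ be the mass of $f_j$ and $\omega_j=F_j/F+1/n$, so that $\sum_j\omega_j=2$. For a set $A$ of indices whose shifts are already chosen, put $\Psi_A(z)=\prod_{i\in A}(1+\beta f_i(z-s_i))$ and
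$$
\Phi(A)=\frac1T\sum_{z=1}^{2T}\Psi_A(z)+\sum_{j\in A}\omega_j\sum_c p_j(c)\,\Psi_{A\setminus\{j\}}(s_j+c).
$$
Add an index $j\notin A$ with a uniformly random shift. Each old term is multiplied by a factor whose mean is at most $1+\beta F_j/T\le1+\omega_j$. The new terms have total mean at most $\frac{\omega_j}{T}\sum_{z=1}^{2T}\Psi_A(z)\le\omega_j\Phi(A)$. Hence the best shift increases $\Phi$ by at most $2\omega_j\Phi(A)$.

Insert all indices one by one, each with its best shift. Since $\Phi(\emptyset)=2$, we get $\Phi\le2e^4<110$. If (\ref{e:bal}) fails for some $j$ and $c$, remove $j$ and insert it again with its best shift. The removal deletes a term larger than $330\,\omega_j$ and increases no term. The insertion adds at most $220\,\omega_j$. So $\Phi$ drops by more than $110/n$, which can happen fewer than $n$ times. \qed
\end{proof}

\begin{lemma}\label{l:sym}
Let $m\ge1$ be an integer and $\beta,\eta>0$. If $x_i\in[0,H]$ and $\sum_ix_i\ge(m-1)H+\eta$, then $\prod_i(1+\beta x_i)\ge(\beta\eta)^m/m!$.
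\end{lemma}
\begin{proof}
After any $m-1$ or fewer numbers are deleted, the rest sum to at least $\eta$. So the sum of $x_{i_1}\cdots x_{i_m}$ over ordered tuples of distinct indices is at least $\eta^m$. This sum is $m!$ times the coefficient of $\beta^m$ in the product. \qed
\end{proof}

Algorithm $B$ builds two packings and returns the shorter one. Below, $C$ is a sufficiently large constant that depends only on $H$.

For the \emph{first packing}, let $m_i(e)$ be the peak of the part of BC $i$ that contains bar $e$. Widen the BC by putting
$$
f_i(c)=\max\{h_i(e):\ 1\le e\le l_i,\ |c-e|\le|m_i(e)-e|\},
$$
where the maximum of the empty set is 0. Apply Lemma~\ref{l:bal} with $p_i$ uniform on the peaks of BC $i$ and $T=\max\{l,\lceil Cr^{1/(k-1)}F\rceil\}$.

For the \emph{second packing}, place the BCs with $W_i>l^{1-1/k}$ one after another in a separate part of the strip. To the other BCs, if there are any, apply Lemma~\ref{l:bal} with $f_i=h_i$, $p_i(c)=\frac1{2l}+\frac{h_i(c)}{2W_i}$ and $T=\max\{l,\lceil Cl^{1/k}F\rceil\}$.

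\begin{theorem}\label{t:up}
Fix $H<1$ and let $k=\lceil1/H\rceil$. If all bars have height at most $H$ and every BC has at most $r$ peaks, then algorithm $B$ builds in polynomial time a feasible packing of length at most
$$
O\bigl(\min\{r^{1/(k-1)},\,l^{1/k}\}\bigr)\cdot W+2l .
$$
In particular, its ratio is $O(\min\{r^{1/(k-1)},l^{1/k}\})$. The constants depend only on $H$.
\end{theorem}
\begin{proof}
Consider the first packing. Clearly $f_i\le H$. A part with peak $m$ contributes to $f_i(m\pm d)$, $d\ge0$, at most the height of its bar $m\pm\lceil d/2\rceil$, and nothing if it has no such bar. Each bar is used for at most two arguments. So $F\le2W$, and the length is at most $T+l\le O(r^{1/(k-1)})W+2l$.

Let a peak of BC $j$ lie in cell $t$. We claim that
\begin{equation}\label{e:peak}
\sum_{i\ne j}f_i(t-s_i)\le1-H .
\end{equation}
Otherwise the sum exceeds $(k-2)H+\gamma$. Then Lemmas~\ref{l:bal} and~\ref{l:sym} give $(\beta\gamma)^{k-1}/(k-1)!\le330\,r$, which is false for $\beta\ge Cr^{1/(k-1)}$.

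Now take any cell $z$. Let $t$ be a nearest cell that contains a peak, and let this peak belong to BC $j$. If BC $i$ has a bar in cell $z$, then the peak of the corresponding part is at least as far from $z$ as $t$ is. Hence $h_i(z-s_i)\le f_i(t-s_i)$. By (\ref{e:peak}), the load of $z$ is at most $H+(1-H)=1$.

Consider the second packing. A BC that is placed separately occupies at most $l\le l^{1/k}W_i$ cells, so the total length is at most $O(l^{1/k})W+2l$. Suppose that some cell is overloaded, and let $h=h_j(c)$ be any bar in it.
\begin{itemize}
\item If $h\ge\gamma/2$, then $p_j(c)\ge\gamma/(4l^{1-1/k})$, and the other bars sum to more than $(k-2)H+\gamma$. Hence $(\beta\gamma)^{k-1}/(k-1)!\le1320\,l^{(k-1)/k}/\gamma$.
\item If $h<\gamma/2$, then $p_j(c)\ge1/(2l)$, and the other bars sum to more than $(k-1)H+\gamma/2$. Hence $(\beta\gamma/2)^k/k!\le660\,l$.
\end{itemize}
Both inequalities are false for $\beta\ge Cl^{1/k}$. In both constructions $T$ is polynomial in $n$ and $l$. The ratio follows from (\ref{e:lb}). \qed
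\end{proof}

\section{Inapproximability}
Zuckerman \cite{Zuc} proved that, for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number $\chi$ of an $N$-vertex graph within $N^{1-\varepsilon}$. Each reduction below creates one BC for every vertex $v\in\{1,\ldots,N\}$, and $N$ is assumed to be large. The BCs of an independent set will fit together when they have equal shifts. The main task is to prevent BCs with many different shifts from overlapping.

\begin{lemma}\label{l:lab}
Fix $k\ge2$. For some $P$ with $N^k\le P=O(N^k\log N)$, one can construct in polynomial time disjoint sets $A_1,\ldots,A_N\subseteq\{1,\ldots,2P\}$, each of size at most $2P/N$, with the following property. For any distinct $s_1,\ldots,s_k\in\{0,\ldots,P-1\}$ and any $v_1,\ldots,v_k$, the sets $s_1+A_{v_1},\ldots,s_k+A_{v_k}$ have a common point in $\{P+1,\ldots,2P\}$.
\end{lemma}
\begin{proof}
Give each element of $\{1,\ldots,2P\}$ an independent uniform label from $\{1,\ldots,2N\}$. Consider a choice of $k$ distinct shifts $s_a$ and $k$ labels $v_a$. Select greedily at least $P/k^2$ points $z\in\{P+1,\ldots,2P\}$ for which the sets $\{z-s_1,\ldots,z-s_k\}$ are pairwise disjoint. The choice \emph{fails} if there is no selected $z$ such that $z-s_a$ has label $v_a$ for every $a$. This has probability at most $\exp(-P/(k^2(2N)^k))$.

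There are at most $(2NP)^k$ choices. So the expected number of failures is below 1 for $P=\lceil C_kN^k\ln N\rceil$ with a suitable constant $C_k$. Given some of the labels, the conditional expectation is an explicit sum of products. We can therefore fix the labels one at a time without increasing it, and end with no failures. At least $N$ labels occur at most $2P/N$ times each. Their classes are the required sets. \qed
\end{proof}

\begin{theorem}\label{t:low}
Fix $H<1$ and $\varepsilon>0$, and let $k=\lceil1/H\rceil$. Unless $P=NP$, no polynomial algorithm has ratio $O(r^{1/(k-1)-\varepsilon}+l^{1/k-\varepsilon})$ for BCs with bars of height at most $H$, where $r$ is the largest number of peaks of a BC. This holds even if every height is $1/k$ or $1/(kn)$.
\end{theorem}
\begin{proof}
BC $v$ has $3P$ bars, each either \emph{tall}, of height $1/k\le H$, or \emph{low}, of height $1/(kN)$. Among the first $2P$ bars, the tall ones are those in $A_v$. To every $k$-element vertex set that contains an edge we assign its own position among the last $P$. The bar of BC $v$ in this position is tall exactly when $v$ belongs to the set. All remaining bars are low. A BC has $O(N^{k-1}\log N)$ tall bars, so $r=O(N^{k-1}\log N)$ and $l=O(N^k\log N)$.

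Give equal shifts to the BCs of an independent set. Every cell then gets at most $k-1$ tall bars, and low bars of total height at most $1/k$. Hence $OPT\le3P\chi$.

Conversely, take a feasible packing of length $L$. Its shifts lie in $\{0,\ldots,L-3P\}$, so they are covered by at most $L/P$ \emph{windows} of $P$ consecutive integers. Consider one window, and translate it to $\{0,\ldots,P-1\}$. All its BCs have bars in all the cells $P+1,\ldots,2P$. If $k+1$ of them had distinct shifts, then by Lemma~\ref{l:lab} some cell would contain $k$ tall bars and one more bar. So the window contains at most $k$ distinct shifts.

If more than $k$ BCs share a shift, then their vertices are independent. Otherwise some $k$ of these vertices would contain an edge, and again a cell would hold $k$ tall bars and one more bar. So $k$ colors suffice for each shift, and we obtain a coloring with at most $k^2L/P$ colors.

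A ratio $\rho$ for BCPP thus gives the ratio $3k^2\rho$ for coloring. For the ratio in the statement, this is $O(N^{1-\varepsilon}\log N)$. \qed
\end{proof}

\begin{theorem}\label{t:one}
Fix $\varepsilon>0$. Unless $P=NP$, no polynomial algorithm for BCPP has ratio $O(l^{1-\varepsilon})$. This holds under either one of the following restrictions:
\begin{enumerate}
\item[(a)] every BC becomes non-increasing after one bar is deleted, and has at most two peaks (the heights are given in binary);
\item[(b)] there are only three distinct heights, all multiples of $1/n^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\theta=1/(2N)$. BC $v$ has $2N$ bars, with
$$
h_v(c)=\begin{cases}
1-N\theta^{c}, & c=N+v\quad\text{(the \emph{spike})};\\
\theta^{c-1}, & c=N+u\text{ and $u$ is adjacent to $v$};\\
\theta^{c}, & \text{otherwise}.
\end{cases}
$$
This BC has the stated shape. Give equal shifts to the BCs of an independent set. A spike in position $c$ then meets at most $N-1$ bars, all of height $\theta^c$. A cell without a spike has load at most $N\theta$. Hence $OPT\le2N\chi$.

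Suppose that $1\le s_u-s_v\le N$. Then the spike of $v$ meets a bar of $u$ whose number is between 1 and $N+v-1$. That bar has height at least $\theta^{N+v-1}>N\theta^{N+v}$, so the cell is overloaded. The same happens if $s_u=s_v$ and $u,v$ are adjacent. Thus, in a feasible packing of length $L$, distinct shifts differ by more than $N$, and each shift is used by an independent set. This gives a coloring with at most $L/N$ colors. Since $l=2N$, the claim follows.

(b) Fix an integer $m\ge5$, and put $M=\lceil N^{4/m}\rceil$ and $P=NM$. Cut $\{P+1,\ldots,2P\}$ into $N$ blocks of size $M$. We choose a point $x_v$ in block $v$, and put $X=\{x_1,\ldots,x_N\}$. A \emph{grid} is a pair of $m$-element sets $Z\subseteq\{1,\ldots,3P\}$ and $Y\subseteq\{0,\ldots,P-1\}$ whose $m^2$ differences $z-y$ are distinct and lie in $X$. For independent uniform $x_v$, the expected number of grids is at most
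$$
(3P)^{2m}M^{-m^2}\le9^mN^{8-2m}<1 .
$$
By conditional expectations, we find in polynomial time a set $X$ without grids.

BC $v$ has $3P$ bars. Bar $x_v$ is a spike of height $1-(N-1)/N^2$. Bar $x_u$ has height $1/N^2$ if $u\ne v$ is not adjacent to $v$. All other bars have height $1/N$. A set of BCs with equal shifts is feasible exactly when its vertices are independent, so $OPT\le3P\chi$.

In a feasible packing of length $L$, consider again one of at most $L/P$ windows, translated to $\{0,\ldots,P-1\}$. The spikes of its BCs lie in distinct cells, and each of these cells is covered by all BCs of the window. A spike cannot share a cell with a bar of height $1/N$. So $z-s\in X$ for every spike cell $z$ and every shift $s$ of the window.

Suppose that the window has at least $m$ distinct shifts and at least $m^3$ BCs. Let $Y$ consist of $m$ of the shifts. Select spike cells greedily, discarding after each selected $z$ the at most $m^2$ cells $z+y-y'$ with $y,y'\in Y$. We obtain $m$ cells that form a grid with $Y$, a contradiction. So $m^3$ colors suffice for the window, and $m^3L/P$ colors suffice for the graph. Since $l=O(N^{1+4/m})$ and $m$ is arbitrary, the claim follows. \qed
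\end{proof}

\section{Algorithm $U$ for unimodal BCs}
In this section all BCs are unimodal, and the heights are arbitrary. Put $K=\lceil\log_2l\rceil$ and $\kappa=1+\log_2(nl)$. The BCs whose peak is at most $1/2$ are packed by algorithm $B$ into $O(OPT)$ cells. So we assume that all peaks are higher than $1/2$.

The difficulty is that a very low tail of one BC can exclude a very high peak of another, so the area bound (\ref{e:lb}) is not enough. We sort the BCs into levels by the free space above their peaks. We then describe a family of hierarchical packings, give a procedure that searches this family, and prove that the family contains a short packing of many BCs.

\subsubsection{Levels.}
Let $g_i(d)$ be the height of BC $i$ at offset $d\in\mathbb Z$ from its peak. A \emph{layout} assigns a cell $t_i$ to the peak of each BC of some set. Its \emph{span} is $\max t_i-\min t_i$. Let $\delta_j\le1/2$ be the maximum of $1-g_j(0)$ and half of the smallest height in the instance. A sum of bars is at most $\delta_j$ exactly when it is at most $1-g_j(0)$. So the peaks of every feasible packing satisfy
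\begin{equation}\label{e:lay}
\sum_{i\ne j}g_i(t_j-t_i)\le\delta_j\qquad\text{for all }j .
\end{equation}

Round each $\delta_j$ down to a number $2^{-p}$ with $p$ an integer, and split the BCs into $K+3$ \emph{groups} by $p\bmod(K+3)$. The groups are packed separately. From now on we consider one group.

Let $\varepsilon_1>\varepsilon_2>\cdots$ be the rounded values in the group. BC $j$ has \emph{level} $\lambda_j$ if $\varepsilon_{\lambda_j}\le\delta_j<2\varepsilon_{\lambda_j}$. We have $\varepsilon_{\lambda+1}\le\varepsilon_\lambda/(8l)$. Append empty levels, keeping this inequality, so that the number of levels is $2^D$ with $D\le\lceil\log_2n\rceil$. Put $\varepsilon_0=\infty$.

\begin{definition}
BC $i$ \emph{clears} level $\lambda$ at offset $d$ if $g_i(d)\le\varepsilon_\lambda/(4l)$. A layout is \emph{good} if, for each $j$, the sum of $g_i(t_j-t_i)$ over those $i\ne j$ that do not clear $\lambda_j$ at $t_j-t_i$ is at most $\varepsilon_{\lambda_j}/2$.
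\end{definition}

A BC that clears $\lambda$ at $d$ also clears every lower level, and does so at every farther offset of the same sign. If $|d|\ge l$, it clears all levels. Since $2\varepsilon_{\lambda+1}\le\varepsilon_\lambda/(4l)$, inequality (\ref{e:lay}) gives the following property.
\begin{itemize}
\item[$(*)$] In a feasible packing, if $\lambda_j>\lambda$, then every BC $i\ne j$ clears $\lambda$ at $t_j-t_i$.
\end{itemize}

\begin{lemma}\label{l:dbl}
If a layout of span $a$ is good, then placing the peaks in the cells $2t_i$ gives a feasible packing of length at most $2a+2l$.
\end{lemma}
\begin{proof}
The cells $t_i$ are distinct, because $g_i(0)>1/2\ge\varepsilon_1$. So fewer than $2l$ other BCs reach the cell $t_j$, and those that clear $\lambda_j$ there contribute at most $\varepsilon_{\lambda_j}/2$. Thus (\ref{e:lay}) holds. For a cell $z$, let $2t_j$ be a nearest peak. For $i\ne j$, the offset $z-2t_i$ has the same sign as $t_j-t_i$ and is at least as large in absolute value. Hence $g_i(z-2t_i)\le g_i(t_j-t_i)$, and the load of $z$ is at most 1. \qed
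\end{proof}

\subsubsection{Schemes.}
Halve the set of levels $\{1,\ldots,2^D\}$ repeatedly. The resulting intervals are called \emph{nodes}. They form a binary tree with depths $0,\ldots,D$. For a node $x$, put $\overline x=\max x$ and $\underline x=\min x-1$. We reserve the term \emph{dyadic interval} for sets of integers of the form $[c2^e,(c+1)2^e)$, $e\ge0$.

\begin{definition}
A \emph{piece} of width $a$ at node $x$ is a set of BCs with levels in $x$, each clearing $\underline x$ at $\pm a$, together with a good layout of span at most $a$. The empty set is also a piece.
\end{definition}

\begin{definition}
A \emph{scheme} from node $x$ to depth $q$ is a rooted forest in which every vertex $v$ has a node $x_v$ and a size $a_v\in\{1,2,4,\ldots\}$, subject to these rules.
\begin{itemize}
\item Each root has node $x$. The node of a child is a half of the node of its parent.
\item If $x_v$ has depth $q$, then $v$ is \emph{terminal}. It has no children and carries a set $Q_v$ of BCs with levels in $x_v$.
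\item Any other vertex $v$ is \emph{inner} and has a sign $\sigma_v=\pm1$. Every BC carried by a descendant of $v$ clears $\overline{x_v}$ at $\sigma_va_v$.
\end{itemize}
The \emph{cost} of the scheme is $\sum_va_v$. The scheme is \emph{filled} if every $Q_v$ is a piece of width $a_v$ at $x_v$.
\end{definition}

\begin{lemma}\label{l:asm}
Let a filled scheme have pairwise disjoint sets $Q_v$. Suppose that either (i) its terminal vertices have distinct nodes, or (ii) for every terminal $v$, all BCs of $Q_v$ clear $\overline{x_v}$ at $\pm a_v$. Then one can build in polynomial time a good layout of all its BCs whose span is at most three times the cost.
\end{lemma}
\begin{proof}
Put each piece in the middle third of its own segment of length $3a_v$. We arrange the segments so that every BC $i$ clears $\lambda_j$ at $t_j-t_i$ for every BC $j$ of another piece. The resulting layout is then good.

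We use induction on the height of the scheme. If $x$ has depth $q$, put the segments side by side. In case (i) there is at most one of them, and in case (ii) the margins $a_v$ suffice.

Otherwise let $a$ be the largest size of a root. Delete the roots and divide the remaining trees into three schemes. The \emph{middle} scheme consists of the trees whose root node is the upper half of $x$. The other trees form the \emph{left} scheme if the deleted parent had sign $+1$, and the \emph{right} scheme if it had sign $-1$. Arrange each scheme by induction, and place the results in the order left, middle, right, with two gaps of length $a$.

A BC of the left scheme clears $\overline x$ at $+a$, and a BC of the right scheme clears $\overline x$ at $-a$. This covers all BCs of the other two schemes. A BC of a piece $Q_v$ in the middle scheme is at distance at least $a_v$ from the BCs of the other two schemes, and their levels are at most $\underline{x_v}$. So it clears those levels as well. Finally, the two gaps add at most twice the cost of the roots. \qed
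\end{proof}

\subsubsection{Procedure $R$.}
We use the same search procedure twice, with different objectives. So let each piece \emph{cover} a set of abstract \emph{tokens}, and let a filled scheme cover the union of the tokens of its pieces. Fix a depth $q$ and an \emph{oracle}. Given a node $x$ of depth $q$, a power of two $b$, a set $S$ of BCs and a set $C$ of tokens, the oracle returns a piece of width $b$ at $x$ that consists of BCs from $S$.

Let $X$ be a set of one or two nodes of equal depth. The call $R(X,b,S,C)$ forms the following candidate forests and returns one that covers the most tokens outside $C$.
\begin{enumerate}
\item If $b\ge2$, compute $F_1=R(X,b/2,S,C)$. Then compute $F_2=R(X,b/2,S,C')$, where $C'$ is $C$ together with the tokens of $F_1$. The candidate is the disjoint union of $F_1$ and $F_2$.
\item For each $x\in X$ of depth $q$, a candidate is a terminal vertex with node $x$ and size $b$ that carries the answer of the oracle to $(x,b,S,C)$.
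\item For each $x\in X$ of smaller depth and each sign $\sigma$, let $X'$ consist of the halves of $x$. Let $S'$ consist of the BCs of $S$ that clear $\overline x$ at $\sigma b$. A candidate is a root with node $x$, size $b$ and sign $\sigma$, placed above the forest $R(X',b,S',C)$.
\end{enumerate}
The output of $R(\{x\},b,S,\emptyset)$ is a filled scheme. The sizes at each depth sum to at most $b$, so its cost is at most $(D+1)b$. Each call makes at most six recursive calls, and the recursion depth is at most $D+\log_2b$. So the number of calls is polynomial in $n$ and $b$.

\begin{lemma}\label{l:srch}
Consider a scheme from $x$ to depth $q$, not necessarily filled, with cost at most $b/2$ and with all BCs in $S$. Let $\alpha\ge1$, and let a token set $Z_v$ be given for every terminal $v$. Suppose that, for every $C$ and every $S'\supseteq Q_v$, the answer of the oracle to $(x_v,a_v,S',C)$ covers at least $|Z_v\setminus C|/\alpha$ tokens outside $C$. Then $R(\{x\},b,S,\emptyset)$ covers at least $|\bigcup_vZ_v|/(\alpha+\log_2b)$ tokens.
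\end{lemma}
\begin{proof}
Assign integer intervals $J_v\subseteq[0,b)$ to the vertices. A terminal vertex gets an interval of length $2a_v$. The interval of an inner vertex $u$ consists of the intervals of its children, side by side, and a margin of length $a_u$ at each end. The roots get disjoint intervals, whose total length is twice the cost. For each terminal $v$, choose a dyadic interval $I_v\subseteq J_v$ of length $a_v$.

Let $V$ be a maximal dyadic subinterval of $J_u$ that contains $I_v$ for some descendant $v$ of $u$. Then
\begin{equation}\label{e:mar}
|V|\ge a_u .
\end{equation}
This is clear if $a_v\ge a_u$. Otherwise the dyadic interval of length $a_u$ that contains $I_v$ lies in $J_u$, because of the margins.

For a dyadic interval $V$, let $Z(V)$ be the union of the sets $Z_v$ with $I_v\subseteq V$. Let $Y$ be the set of roots or the set of children of one vertex. Say that a call $R(X,|V|,S',C)$ \emph{matches} $(V,Y)$ if the following hold:
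\begin{itemize}
\item $X$ contains the nodes of the vertices of $Y$;
\item every terminal $v$ with $I_v\subseteq V$ lies in $Y$ or below it, and $Q_v\subseteq S'$;
\item if $V\subseteq J_u$ for an inner $u\in Y$, then $V$ is a maximal dyadic subinterval of $J_u$.
\end{itemize}
The initial call matches $[0,b)$ and the set of roots. We prove by induction over the recursion that a matching call covers at least $|Z(V)\setminus C|/(\alpha+\log_2|V|)$ tokens outside $C$. We may assume that $V$ contains some $I_v$.

Suppose that $V\subseteq J_u$ for an inner $u\in Y$. Then every terminal $v$ with $I_v\subseteq V$ descends from $u$. By (\ref{e:mar}), the BCs of $Q_v$ pass the test in rule 3 for $x_u$ and $\sigma_u$. So the corresponding recursive call matches $V$ and the children of $u$, and the bound follows. If $V=I_v$ for a terminal $v\in Y$, the bound follows from rule 2.

In the remaining case, every $I_v\subseteq V$ lies in one of the halves $V_1,V_2$ of $V$. The two calls of rule 1 match $(V_1,Y)$ and $(V_2,Y)$. Let them cover $c_1$ and $c_2$ new tokens, and put $\mu=\alpha+\log_2|V|-1$. By induction,
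$$
\mu c_1\ge|Z(V_1)\setminus C|,\qquad \mu c_2\ge|Z(V_2)\setminus C|-c_1 .
$$
Adding these inequalities, we get $(\mu+1)(c_1+c_2)\ge|Z(V)\setminus C|$. \qed
\end{proof}

\subsubsection{Monotone runs.}
For the analysis, fix an optimal packing, translated so that its peaks $t^*_i$ lie in $[0,OPT)$. Let $w\le2^K$ be a power of two.

\begin{definition}
A \emph{$w$-run} at node $x$ is a set of BCs with levels in $x$ such that their peaks $t^*_i$ lie in $w$ consecutive cells, their levels are monotone in the order of these peaks, and each of them clears $\overline x$ at $\pm4w$.
\end{definition}

Every subset of a run is a run. Let $b_w$ be the least power of two that is at least $72(D+1)w$. Let $w'$ be the least power of two that is at least $3(D+1)b_w$. Then $4w\le w'=O(\kappa^2w)$.

\begin{lemma}\label{l:run}
Given $x$, $w$ and a set $S$ of BCs, one can find in polynomial time a piece of width $w'$ at $x$ with the following properties. Its BCs belong to $S$ and clear $\overline x$ at $\pm w'$. Their number is $\Omega(m/\kappa^2)$, where $m$ is the largest size of a $w$-run at $x$ contained in $S$.
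\end{lemma}
\begin{proof}
\emph{The algorithm.} Delete from $S$ the BCs that do not clear $\overline x$ at both offsets $\pm4w$. Let a piece with $c$ BCs at node $y$ cover the tokens $(y,1),\ldots,(y,c)$. For each $q$ from the depth of $x$ to $D$, call $R(\{x\},b_w,S,\emptyset)$ with the oracle described below. Among the terminal vertices with the same node, keep only one with a largest piece. The number of BCs kept equals the number of tokens covered. By Lemma~\ref{l:asm}(i), they have a good layout of span at most $w'$, so they form a piece at $x$. Return the largest piece over all $q$.

\emph{The oracle.} Given $(y,a,S',C)$, try each level $\lambda\in y$. Consider the BCs of $S'$ of level $\lambda$ that clear $\underline y$ at $\pm a$. For such a BC, put $f_i(d)=\min\{1,g_i(d)/\varepsilon_\lambda\}$ if $|d|\le a$, and $f_i(d)=0$ otherwise. Take as many of these BCs as possible, in order of increasing mass, subject to a total mass of at most $a/8$. If none can be taken, take a single one, provided that one exists. Use the level that gives the most BCs.

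A single BC needs no arrangement. Otherwise number the chosen BCs $1,\ldots,c$. Put $u_1=0$, and let $u_j$ be the least integer $u\ge u_{j-1}$ with $\sum_{i<j}f_i(u-u_i)\le1/4$. Every cell of $[0,u_c)$ then carries mass above $1/4$, so $u_c\le a/2$. The mirror procedure gives $u'_1\le\cdots\le u'_c$ of span at most $a/2$ with $\sum_{i>j}f_i(u'_j-u'_i)\le1/4$. The layout $t_j=u_j+u'_j$ has span at most $a$. By unimodality, $\sum_{i\ne j}f_i(t_j-t_i)\le1/2$ for all $j$. Neither truncation in the definition of $f_i$ affects these sums, so the layout is good.

Let $Q\subseteq S'$ consist of BCs of one level $\lambda\in y$ that clear $\underline y$ at $\pm a$, and let their peaks $t^*_i$ have span at most $a$. We claim that the oracle returns at least $|Q|/384$ BCs. Fix a cell $z$, and consider $\sum_{i\in Q}f_i(z-t^*_i)$. Among the BCs with $t^*_i\le z$, the last one, $j$, contributes at most 1. By unimodality and (\ref{e:lay}), the others contribute at most $\delta_j/\varepsilon_\lambda<2$. The same holds to the right of $z$. So the sum is at most 6, and it is non-zero in at most $4a$ cells. The total mass of $Q$ is therefore at most $24a$, and its $\lfloor|Q|/192\rfloor$ lightest members have mass at most $a/8$. The claim follows, since $\max\{1,\lfloor|Q|/192\rfloor\}\ge|Q|/384$.

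\emph{A scheme for comparison.} Take a largest run, and number its BCs $1,\ldots,m$ from left to right. By symmetry, assume that $\lambda_1\ge\cdots\ge\lambda_m$. Within this proof, put $t^*_0=t^*_1-4w$ and $t^*_{m+1}=t^*_m+4w$. For $i<m$, let $y_i$ be the smallest node containing $\lambda_i$ and $\lambda_{i+1}$, and let $y_m=\{\lambda_m\}$. Choose a depth $q$ shared by $y_i$ for at least $m/(D+1)$ indices $i$.

The scheme has one vertex for each node $y\subseteq x$ of depth at most $q$ that contains a level of the run. The indices $i$ with $\lambda_i\in y$ form an interval $p,\ldots,p'$. Let the size $a_y$ be the least power of two that is at least $t^*_{p'+1}-t^*_{p-1}$. At a fixed depth, these differences sum to at most $2(t^*_{m+1}-t^*_0)\le18w$. So the cost is at most $36(D+1)w\le b_w/2$.

Each of the BCs $p,\ldots,p'$ clears $\overline y$ at $-a_y$. For $p>1$ this follows from $(*)$, since $\lambda_{p-1}>\overline y$. For $p=1$ it follows from $a_y\ge4w$. So we may give every inner vertex the sign $-1$.

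A terminal vertex $y$ carries $Q_y=\{i:y_i=y\}$. This set has at most one level. Indeed, if $y$ is not a single level, then $y_i=y$ only for the last $i$ with $\lambda_i$ in the upper half of $y$. Every $i\in Q_y$ clears $\underline y$ at $-a_y$, by the previous paragraph. It also clears $\underline y$ at $+a_y$. For $i<m$ this follows from $(*)$, since $\lambda_{i+1}\in y$, and for $i=m$ it follows from $a_y\ge4w$.

By the claim, Lemma~\ref{l:srch} applies with $\alpha=1$ and $Z_y=\{(y,c):1\le c\le\lceil|Q_y|/384\rceil\}$. So we keep at least $m/(384(D+1)(1+\log_2b_w))=\Omega(m/\kappa^2)$ BCs. \qed
\end{proof}

The next lemma is the structural fact behind the algorithm.

\begin{lemma}\label{l:str}
For every non-empty subset $S$ of the group, there are a power of two $w\le2^K$, a depth $q$, and a scheme from $\{1,\ldots,2^D\}$ to depth $q$ of cost $O(\kappa^2\,OPT)$ with the following properties. Each terminal vertex $v$ has size $w'$ and carries a $w$-run $Q_v\subseteq S$ at $x_v$. Together these runs contain $\Omega(|S|/\kappa^2)$ distinct BCs.
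\end{lemma}
\begin{proof}
Restrict the optimal packing to $S$. For $j\in S$, let $d_j^+$ be the minimum of $2^K$ and the distance from $t^*_j$ to the nearest peak of strictly higher level on the right. Define $d_j^-$ in the same way on the left. By the pigeonhole principle and symmetry, we may assume that for some power of two $w\le2^K$ at least $|S|/(2(K+1))$ BCs satisfy
$$
w\le d_j^+<2w,\qquad d_j^-<2w .
$$
Call these BCs \emph{selected}.

Consider a dyadic interval $I$ of length $w$ that contains peaks of selected BCs. Since $d_j^+\ge w$, their levels do not increase from left to right. Let $j$ be the first of them. We claim that they all clear $\lambda_j$ at $\pm4w$. This is trivial if $w=2^K$. Otherwise there are peaks of level above $\lambda_j$ both in $(t^*_j-2w,t^*_j)$ and in $[t^*_j+w,t^*_j+2w)$. The selected peaks of $I$ lie in $[t^*_j,t^*_j+w)$, so the claim follows from $(*)$.

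The set $\{1,\ldots,\lambda_j\}$ is a disjoint union of nodes, at most one of each depth. These nodes split the selected BCs of $I$ into $w$-runs. Choose the depth $q$ whose runs, over all $I$, contain the most BCs, and \emph{retain} only these runs. They contain at least $|S|/(2(K+1)(D+1))$ BCs. Each interval $I$ now has at most one non-empty run. We give it a terminal vertex of size $w'$, and denote its node by $x_I$.

Let $x$ be a proper ancestor of $x_I$. Let $V(I,x)$ be the largest dyadic interval of length at most $2^K$ that contains $I$ and contains no retained peak of level above $\overline x$. It exists, because $I$ itself qualifies. The inner vertices are the distinct pairs $(x,V(I,x))$. For each $I$, join these pairs and the terminal vertex of $I$ into a path, in order of depth. If $x'$ is the parent of $x$, then $V(I,x')$ contains $V(I,x)$ and is determined by $x$ and $V(I,x)$. So the paths form a forest.

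Give the vertex $(x,V)$ the size $2|V|$. If $|V|=2^K$, then either sign is valid. Otherwise the dyadic sibling of $V$ contains a peak of level above $\overline x$, and we choose the sign that points towards this sibling. All BCs below the vertex have their peaks in $V$. By $(*)$, they clear $\overline x$ at distance $2|V|$ in that direction. So we have a scheme.

It remains to bound the cost. All the intervals used lie in $[0,OPT+2^K)\subseteq[0,3\,OPT)$. If $(x,V)$ is a vertex, then $x$ contains the highest level of a retained peak in $V$. So each $V$ occurs in at most $D$ inner vertices, and the inner vertices cost at most $6D(K+1)\,OPT$. The terminal vertices cost at most $(3\,OPT/w)\,w'=O(\kappa^2\,OPT)$. \qed
\end{proof}

\subsubsection{The algorithm.}
Algorithm $U$ packs each group in phases. Let $S$ be the set of BCs of the group that are not yet packed. A phase tries all powers of two $w\le2^K$, all depths $q$, and all powers of two $b\le C_0\kappa^2nl$, where $C_0$ is a sufficiently large absolute constant.

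For each triple, it calls $R$ on the root node with the arguments $b$, $S$ and $\emptyset$. This time the tokens of a piece are its BCs. On a query $(x,a,S',C)$, the oracle applies Lemma~\ref{l:run} to $S'\setminus C$ if $a=w'$, and returns the empty piece otherwise. The pieces of the resulting scheme are disjoint. By Lemmas~\ref{l:asm}(ii) and~\ref{l:dbl}, they yield a feasible packing of length at most $6(D+1)b+2l$.

Among the non-empty packings found, the phase chooses one with the least length per BC. It appends this packing to the strip and deletes its BCs from $S$.

\begin{theorem}\label{t:uni}
If all BCs are unimodal, then algorithm $U$ builds in polynomial time a feasible packing of length $O(\kappa^9)\,OPT$, where $\kappa=1+\log_2(nl)$.
\end{theorem}
\begin{proof}
Consider a phase and the scheme of Lemma~\ref{l:str}. Let $b=O(\kappa^2\,OPT)$ be the least power of two that is at least twice its cost. By (\ref{e:lb}), the corresponding triple $(w,q,b)$ is tried.

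Put $Z_v=Q_v$. Since $Q_v\setminus C$ is a run for every $C$, Lemma~\ref{l:run} gives the hypothesis of Lemma~\ref{l:srch} with $\alpha=O(\kappa^2)$. As $\log_2b=O(\kappa)$, this triple packs $\Omega(|S|/\kappa^4)$ BCs, and hence at least one, into $O(\kappa^3\,OPT)$ cells. So the chosen packing uses $O(\kappa^7\,OPT/|S|)$ cells per BC.

Summing over the phases, we see that one group takes
$$
O(\kappa^7\,OPT)\Bigl(1+\frac12+\cdots+\frac1n\Bigr)=O(\kappa^8\,OPT)
$$
cells. There are $K+3=O(\kappa)$ groups, which gives the stated length. There are at most $n$ phases in total, and each tries $O(\kappa^3)$ triples. For each triple, procedure $R$ makes polynomially many calls to a polynomial oracle. \qed
\end{proof}

\begin{remark}
Theorem~\ref{t:uni} applies to non-increasing BCs. By Theorem~\ref{t:one}(a), raising a single bar in each such BC can make even the ratio $l^{1-\varepsilon}$ NP-hard, already for instances with $n\le l$.
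\end{remark}

\section{Conclusion}
We studied BCPP with the number of bars as part of the input. Unless $P=NP$, for bars of height at most a constant $H$ the best exponent of $l$ in the ratio of a polynomial algorithm is $1/\lceil1/H\rceil$. For $H<1$, the best exponent of the number of peaks is $1/(\lceil1/H\rceil-1)$. For unrestricted heights, two peaks already force the ratio $l^{1-\varepsilon}$, while one peak admits a ratio that is polylogarithmic in $nl$.

We did not optimize the power of the logarithm in Theorem~\ref{t:uni}. The running time of algorithm $U$ is a polynomial of high degree, so its value is theoretical. Our lower bounds say nothing about a fixed number of bars. We also leave open whether non-increasing BCs of arbitrary height admit a constant ratio.

\end{document}
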